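# Deciding whether t-branch split cuts converge finitely

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dash and Günlük (2013) showed that for every $t$, some mixed-integer set has a valid inequality of infinite rank with respect to $t$-branch split cuts. We determine how hard it is to recognize this behavior, for sets with rational data and a bounded linear relaxation. For every fixed $t\ge 1$, deciding whether a given inequality, or the whole mixed-integer hull, has finite rank is $\Pi_2^p$-complete. The upper bound rests on a Helly-type theorem: for fixed $t$, infinite rank is always caused by polynomially many integer solutions. The lower bound needs only one continuous variable, and holds even for distinguishing finite split rank from infinite $t$-branch split rank. If the number of integer variables is also fixed, then finiteness of the rank of a given inequality can be decided in polynomial time.

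## 1 Introduction and definitions

Split cuts give the integer hull of a rational pure integer program in finitely many rounds, and Bhardwaj and Narayanan [5] recently showed that polynomially many rounds suffice. With continuous variables, the process may never end. Cook, Kannan and Schrijver [7] gave the first example. Li and Richard [14] proposed using $t$ splits at a time, and Dash and Günlük [9] proved their conjecture that no fixed $t$ restores finite convergence.

These examples raise the question of how to tell, for a given set, whether the cuts converge finitely. We settle the complexity of this question for every fixed $t$, assuming rational data and a bounded relaxation. The problem is $\Pi_2^p$-complete (Theorem 2.9), so it is harder than solving the mixed-integer program unless the polynomial hierarchy collapses. For a given inequality and a fixed number of integer variables, it can be solved in polynomial time, however many continuous variables there are (Theorem 2.11). To our knowledge, both results are new even for ordinary split cuts.

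### 1.1 t-branch split cuts and rank

Throughout the paper,
$$P=\{(x,y)\in\mathbb Z^n\times\mathbb R^l : Ax+Gy\le b\},$$
where the data are rational and the relaxation $P^{LP}$ is bounded.

An *integral function* is a function $f(x)=\pi^Tx-\gamma$ with $\pi\in\mathbb Z^n$ and $\gamma\in\mathbb Z$. Its *split set* is $S(f)=\{0<f<1\}$, viewed in $\mathbb R^n$ or in $\mathbb R^{n+l}$. We allow $\pi=0$, which gives the empty set. A *$t$-branch split disjunction* $D$ is the complement of $S(f_1)\cup\dots\cup S(f_t)$. It is a union of $2^t$ *atoms* $\{\psi_1\ge0,\dots,\psi_t\ge0\}$, where each $\psi_i$ is either $-f_i$ or $f_i-1$.

For a convex set $R$, let $R_D=\operatorname{conv}(R\cap D)$. The *$t$-branch split closure* of $R$ is the intersection of the sets $R_D$ over all $D$.

Let $g(x,y)$ be a rational affine function. The inequality $g\le0$ is a *$t$-branch split cut* if it holds on $(P^{LP})_D$ for some $D$. It has *finite $t$-branch split rank* if it holds after finitely many closure operations starting from $P^{LP}$. The hull has finite rank if finitely many such operations give $\operatorname{conv}(P)$. For $t=1$ we say *split rank*.

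We call $g\le0$ *derivable* if it holds on the last term of a finite sequence $R_0=P^{LP}$, $R_{j+1}=(R_j)_{D_j}$. The operation $R\mapsto R_D$ preserves inclusions. Hence a derivable inequality has finite rank, and finitely many derivable inequalities can all be obtained from one sequence.

### 1.2 Earlier work

Geometric criteria for finite rank are known for cuts from convex lattice-free sets. Andersen, Louveaux and Weismantel [1] treat sets of bounded max-facet-width. Basu, Cornuéjols and Margot [4] characterize the intersection cuts of finite split rank. Del Pia [10] treats every family of lattice-free polyhedra that contains the splits.

The equivalence of (b) and (c) in Theorem 2.5 is the analogue of Del Pia's criterion for unions of split sets, and for $t=1$ it is essentially his result. We include a short proof because our algorithm follows it. These criteria refer to faces of an integer hull, and a single face can have exponentially many vertices. The new point is that polynomially many of its integer points suffice.

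Caprara and Letchford [6] proved that separating split cuts is NP-hard, which is a statement about one round. Dash, Dobbs, Günlük, Nowicki and Świrszcz [8] showed that a number of branches depending only on $n$ gives every facet in one round.

### 1.3 Obstructions

For a finite nonempty set $W\subseteq\mathbb Z^n$, let $\operatorname{ri}(W)$ be the relative interior of $\operatorname{conv}(W)$. It consists of the convex combinations of $W$ with all weights positive. If $g\le0$ is valid for $P$, define the finite set
$$Z(g)=\{x : (x,y)\in P \text{ and } g(x,y)=0 \text{ for some } y\}.$$

A nonempty set $W\subseteq Z(g)$ is *critical* if some $(x,y)\in P^{LP}$ has $x\in\operatorname{aff}(W)$ and $g(x,y)>0$. It is a *$t$-obstruction* if it is critical and no $t$ split sets cover $\operatorname{ri}(W)$. For example, let
$$X^n_\kappa=\Big\{h\in\mathbb R^n_+ : \sum_i h_i\le\kappa\Big\}.$$
The Li-Richard set is a pyramid over $X_n^n$, and the vertices of its base form an $(n-1)$-obstruction.

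Recall that a problem is in $\Pi_2^p$ if its yes-instances are described by a condition "for all $u$ there exists $v$ such that …", where $u$ and $v$ have polynomial size and the rest can be checked in polynomial time. We use standard facts on linear programming, encoding sizes and linear Diophantine systems from [16].

## 2 Main results

### 2.1 Infinite rank has small witnesses

The proof in [9] bounds the volume left uncovered by $t$ split sets. In general that volume can be zero although some points remain uncovered, so we use a finite set of test points instead.

**Lemma 2.1.** *For all positive integers $k$ and $t$, there is a finite set $\Lambda(k,t)\subseteq\mathbb Q^k$ of positive vectors with coordinate sum one that has the following property. For any $n$ and any $z_1,\dots,z_k\in\mathbb Z^n$, not necessarily distinct, $t$ split sets cover $\operatorname{ri}(\{z_1,\dots,z_k\})$ if and only if they cover $\sum_j\lambda_jz_j$ for all $\lambda\in\Lambda(k,t)$.*

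*Proof.* Let $\lambda$ be a positive rational vector with coordinate sum one and common denominator $M$. Define a polynomial in the entries of a $t\times k$ matrix $U$ by
$$\Phi_\lambda(U)=\prod_{i=1}^t\ \prod_{r=1}^{M-1}\Big(M\sum_j\lambda_ju_{ij}-r\Big).\tag{1}$$
If $u_{ij}=f_i(z_j)$, then $U$ is integral, so $\sum_j\lambda_jz_j$ is covered exactly when $\Phi_\lambda(U)=0$.

By Hilbert's basis theorem, finitely many of the $\Phi_\lambda$ generate the same ideal as all of them. Let $\Lambda(k,t)$ index these. If the corresponding points are covered, then so are all positive rational combinations. The weight vectors of the uncovered positive combinations form a finite union of sets defined by rational weak and strict linear inequalities. Such a set is empty if it has no rational point. The converse is immediate. ∎

The next lemma extends the pyramid argument of [7] and [9].

**Lemma 2.2.** *If a valid inequality $g\le0$ has a $t$-obstruction, then its $t$-branch split rank is infinite.*

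*Proof.* Let $W=\{z_1,\dots,z_k\}$ be a $t$-obstruction. Choose $(z_j,y_j)\in P$ with $g(z_j,y_j)=0$, and let $B$ be the convex hull of these points. Let $E$ be the affine hull of $B$ and of a point showing that $W$ is critical, and put $E^+=E\cap\{g>0\}$. Then $\operatorname{aff}(B)=E\cap\{g=0\}$ is a hyperplane of $E$, and every point of $E$ has its $x$-part in $\operatorname{aff}(W)$.

It suffices to show that if a convex set $R$ contains $B$ and meets $E^+$, then so does its closure. Take $w=(\bar x,\bar y)\in R\cap E^+$. For $\lambda\in\Lambda(k,t)$, the point $p_\lambda=\sum_j\lambda_jz_j$ lies in $\operatorname{ri}(W)$. Therefore
$$\frac{p_\lambda-\varepsilon\bar x}{1-\varepsilon}\in\operatorname{conv}(W)$$
for small $\varepsilon>0$. It follows that some $w_\lambda\in\operatorname{conv}(B\cup\{w\})\cap E^+$ has $x$-part $p_\lambda$.

Every $t$-branch split disjunction contains the points $(z_j,y_j)$, and by Lemma 2.1 it contains some $w_\lambda$. Thus the closure of $R$ contains
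$$\bigcap_{\lambda\in\Lambda(k,t)}\operatorname{conv}(B\cup\{w_\lambda\}).$$
Fix a relative interior point of $B$. Each of these finitely many pyramids contains $B$ and all points of $E^+$ sufficiently close to that point. So does their intersection. ∎

**Lemma 2.3.** *If a valid inequality $g\le0$ has no $t$-obstruction, then it is derivable.*

*Proof.* We use induction on the dimension of $Z=Z(g)$.

Suppose that $Z$ is empty, so $g<0$ on $P$. Here we use the known convergence of split cuts in the limit [11, 15]. Apply cyclically the finitely many splits $\gamma<x_i<\gamma+1$ that meet $P^{LP}$. This gives nested polytopes $R_j$ with intersection $R_\infty$. For each of these split sets $S$, compactness and Carathéodory's theorem give
$$R_\infty\subseteq\bigcap_j\operatorname{conv}(R_j\setminus S)=\operatorname{conv}(R_\infty\setminus S).$$
Hence every extreme point of $R_\infty$ belongs to $P$, and $g<0$ on $R_\infty$. By compactness, $g<0$ on some $R_j$.

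Now let $Z$ be nonempty. Call a rational affine function $\varphi(x)$ a *tilt* if it is nonnegative and not identically zero on $Z$. Only finitely many integer vectors $x$ occur in $P$. Therefore, for small rational $\theta>0$, the inequality $g-\theta\varphi\le0$ is valid and
$$Z(g-\theta\varphi)=\{z\in Z:\varphi(z)=0\}.\tag{2}$$
This set has smaller dimension than $Z$. Since $\varphi$ vanishes on its affine hull, its subsets are critical for $g-\theta\varphi$ exactly when they are critical for $g$. By induction, $g\le\theta\varphi$ is derivable.

*Case 1: $Z$ is not critical.* Then $g\le0$ on $P^{LP}\cap\{x\in\operatorname{aff}(Z)\}$. By linear programming duality, $g\le\varphi$ on $P^{LP}$ for some rational affine function $\varphi(x)$ that vanishes on $Z$. Some positive multiple $f$ of $\varphi$ is integral. As $1-f$ is a tilt, we can derive $g\le\theta(1-f)$. After that, every point with $g>0$ lies in $S(f)$, and one more split gives $g\le0$.

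*Case 2: $Z$ is critical.* Then some $t$ split sets cover $\operatorname{ri}(Z)$. For each atom $\{\psi_1\ge0,\dots,\psi_t\ge0\}$ of their disjunction, the system
$$\lambda_z>0\quad(z\in Z),\qquad \sum_{z\in Z}\lambda_z\psi_i(z)\ge0\quad(i=1,\dots,t)$$
has no solution. By Motzkin's transposition theorem, there is a rational vector $u\ge0$ such that
$$\varphi=-\sum_iu_i\psi_i\tag{3}$$
is a tilt. On the atom, $\varphi\le0$. Derive $g\le\theta\varphi$ for all $2^t$ atoms. On the resulting polytope, $g\le0$ holds within every atom, so one more disjunction completes the derivation. ∎

We next show that obstructions can be taken small. The reason is that covering can be expressed by polynomial equations whose degree does not depend on $n$.

**Lemma 2.4.** *For every $t$ there is a constant $c(t)$ such that each finite nonempty $W\subseteq\mathbb Z^n$ has a subset $W'$ with the following properties:*

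1. *$|W'|\le(n+1)^{c(t)}$ and $\operatorname{aff}(W')=\operatorname{aff}(W)$;*
2. *any $t$ split sets that cover $\operatorname{ri}(W')$ also cover $\operatorname{ri}(W)$.*

*For $t=1$, one can take $|W'|\le\binom{n+2}{2}$.*

*Proof.* A split set $S(f)$ covers $\operatorname{ri}(W)$ exactly when $f$ is nonconstant on $W$ and $f(f-1)$ vanishes on $W$. For $t=1$, choose $W'$ so that every polynomial of degree at most two that vanishes on $W'$ also vanishes on $W$. By linear algebra, $\binom{n+2}{2}$ points suffice.

For general $t$, let $F=(f_1,\dots,f_t):\mathbb R^n\to\mathbb R^t$, and let $r$ be the dimension of $F(\operatorname{aff}(W))$. Call a tuple $T=(z_1,\dots,z_{2t})\in W^{2t}$ *full* if $F(T)$ also has dimension $r$.

We claim that $\operatorname{ri}(W)$ is covered if and only if $\operatorname{ri}(T)$ is covered for every full tuple $T$. Whether $x$ is covered depends only on $F(x)$, and affine maps commute with taking relative interiors. For a full tuple, this gives $F(\operatorname{ri}(T))\subseteq F(\operatorname{ri}(W))$, which proves one direction. For the other, Steinitz's theorem says that an interior point of the convex hull of a subset of $\mathbb R^r$, $r\ge1$, is interior to the convex hull of at most $2r$ of its points. Thus every point of $F(\operatorname{ri}(W))$ lies in $F(\operatorname{ri}(T))$ for some full $T$. This also holds trivially when $r=0$.

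Now regard the $t(n+1)$ coefficients of $F$ as unknowns. For $0\le r\le t$, let $\mathcal E_r(W)$ consist of all polynomials
$$\Delta\cdot\Phi_\lambda\big((f_i(z_j))_{i,j}\big),$$
where $(z_1,\dots,z_{2t})\in W^{2t}$, $\lambda\in\Lambda(2t,t)$, and $\Delta$ is an $r\times r$ minor of the matrix $(f_i(z_j)-f_i(z_1))_{i,j}$. For $r=0$ we take $\Delta=1$.

Suppose that $F$ is integral and $F(\operatorname{aff}(W))$ has dimension $r$. By the claim and Lemma 2.1, its split sets cover $\operatorname{ri}(W)$ exactly when all members of $\mathcal E_r(W)$ vanish at $F$.

The degrees of these polynomials are bounded in terms of $t$. For fixed $t$, the dimension of their linear span is therefore polynomial in $n$. For each $r$, choose members of $\mathcal E_r(W)$ that form a basis of its span. Let $W'$ consist of the points in the corresponding tuples, together with an affine basis of $W$. Then $\mathcal E_r(W')$ and $\mathcal E_r(W)$ have the same zeros for every $r$, and the lemma follows. ∎

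Being critical depends only on the affine hull of a set. Lemmas 2.2–2.4 therefore give the following.

**Theorem 2.5.** *Let $P^{LP}$ be a rational polytope and let $g\le0$ be a rational inequality valid for $P$. The following are equivalent:*

*(a) $g\le0$ has finite $t$-branch split rank;*

*(b) $g\le0$ is derivable with $t$-branch split disjunctions;*

*(c) $g\le0$ has no $t$-obstruction;*

*(d) $g\le0$ has no $t$-obstruction with at most $(n+1)^{c(t)}$ points.*

### 2.2 Covers with small coefficients

To obtain a complexity bound from Theorem 2.5, we need covers that can be written down in polynomial space. The *width* of an affine function on a bounded set is its supremum minus its infimum there.

**Lemma 2.6.** *Fix $t$. Let $C\subseteq\mathbb R^n\times\mathbb R^l$ be a bounded set given by rational weak and strict linear inequalities. If $t$ split sets cover $C$, then it is covered by $t$ split sets whose encoding size is polynomial in that of the system.*

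*Proof.* Assume that $C$ is nonempty, and let $e$ be its dimension. One of the split sets, say $S(f_i)$, contains at least a $1/t$ fraction of the $e$-dimensional volume of $C$.

If $f_i$ has width $w>0$ on $C$, then $S(f_i)$ contains at most an $e/w$ fraction of this volume. To see this, take the largest section of the topological closure of $C$ by a level set of $f_i$, and join it to a maximizer and a minimizer of $f_i$. Thus $w\le te$, and $|f_i|\le te+1$ on $C$. The last bound also holds when $w=0$.

Choose an affine basis of $\operatorname{aff}(C)$ among the vertices of the topological closure of $C$, and record the values of $f_i$ at these points. The points have polynomial size. So do the values, because $f_i$ is integral and bounded as above.

The recorded values determine $f_i$ on $\operatorname{aff}(C)$. Hence $C\cap\{f_i\le0\}$ and $C\cap\{f_i\ge1\}$ have descriptions of polynomial size. Each is covered by the other $t-1$ split sets, and we repeat the argument on both. The recursion has depth at most $t$, so all recorded data have polynomial size.

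For each $i$, the recorded values form a solvable linear Diophantine system in the coefficients of $f_i$. Replace $f_i$ by a solution of polynomial size. All sets in the recursion are unchanged, so the new split sets cover $C$. ∎

### 2.3 The complexity of finite rank

We use two facts about slabs $\{c\le f\le c+1\}$, where $f$ is affine and $c$ is real. The first follows from Ball's plank theorem [2]: *a centrally symmetric polytope is not covered by $t$ or fewer slabs whose functions all have width greater than $t$ on it.* The second is Lemma 2.1 of [9] with real offsets, and its proof is the same induction.

**Lemma 2.7.** *If $r<\kappa$, then $r$ slabs $\{c_i\le\pi_i^Th\le c_i+1\}$ with $\pi_i\in\mathbb Z^n\setminus\{0\}$ do not cover the interior of $X^n_\kappa$.*

*Proof.* For $n=1$, compare lengths. For $n>1$, suppose that $r'$ of the slabs depend on $h_n$ alone. They exclude values of $h_n$ of total length at most $r'$, so some $\alpha\in(0,r'+\kappa-r)$ is not excluded. The section $h_n=\alpha$ is a copy of $X^{n-1}_{\kappa-\alpha}$, and $r-r'<\kappa-\alpha$. Apply induction to the other slabs on this section. ∎

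We reduce from the following $\Pi_2^p$-complete problem [17]. The input is a 3-CNF formula in variables $b_1,\dots,b_m$ and a number $k\le m$. Call $a\in\{0,1\}^k$ *extendable* if some satisfying assignment has $b_j=a_j$ for all $j\le k$. The question is whether every $a$ is extendable.

Fix $t$, and put $d=6t(t+1)$ and $\rho=1/(t+2)$. Let $\mathcal F_e$ be the space of multilinear polynomials in $b$ of degree at most $e$, viewed as functions on $\{0,1\}^m$. Using the monomial coefficients as coordinates, identify $\mathcal F_d$ with $\mathbb R^N$. Integer-valued functions then correspond to points of $\mathbb Z^N$.

For a partial assignment $\sigma$, let $\chi_\sigma$ be the indicator function of the assignments that extend it. Call $\sigma$ *$a$-forbidden* if it falsifies a clause, or sets $b_j=1-a_j$ for some $j\le k$. For $e\le d$, let $J_e(a)$ consist of:

- all $\{0,1\}$-valued functions that depend on at most $e$ variables;
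- the functions $(t+1)\chi_\sigma$ and $1-(t+1)\chi_\sigma$, for every $a$-forbidden $\sigma$ on at most $e$ variables.

The polytope $Q_e(a)=\operatorname{conv}(J_e(a))$ is symmetric about the constant function $\frac12$. It contains $0$ and every monomial in $\mathcal F_e$.

The next proof reads an integer linear function as a system of signed weights on partial assignments. This viewpoint appears in Dinur's work on lattice problems [12]. Recovering an assignment from short consistent lists is in the spirit of Barto and Kozik [3].

**Lemma 2.8.** *If $a$ is not extendable, then no $t$ split sets in $\mathbb R^N$ cover $(1-\rho)Q_d(a)+\rho\cdot\frac12$.*

*Proof.* Let $6t\le e\le d$, and let $\pi$ be a linear function with integer coefficients that is nonzero on $\mathcal F_{e-6t}$. We first show that $\pi$ has width at least $t+1$ on $Q_e(a)$.

Suppose not. Then $|\pi(v)|\le t$ for all $v\in J_e(a)$. For a set $I$ of at most $e$ variables, let $\Sigma(I)$ be the set of assignments $\sigma$ to $I$ with $\pi(\chi_\sigma)\ne0$. These sets have three properties.

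1. No member of $\Sigma(I)$ is $a$-forbidden, since that would give $(t+1)|\pi(\chi_\sigma)|\le t$.
2. We have $|\Sigma(I)|\le2t$. Indeed, the indicators on which $\pi$ is positive sum to a $\{0,1\}$-valued function, so there are at most $t$ of them. The same holds for negative values.
3. If $I\subseteq I'$, then every member of $\Sigma(I)$ has an extension in $\Sigma(I')$, because $\chi_\sigma$ is the sum of the indicators of its extensions.

As monomials are indicators, some $I$ with $|I|\le e-6t$ has $\Sigma(I)\ne\emptyset$. Whenever adding at most three variables to $I$ increases $|\Sigma(I)|$, add them. This happens at most $2t-1$ times, so we stop with $|I|\le e-3$.

Fix $\sigma\in\Sigma(I)$. For every set $T$ of at most three variables, $\sigma$ has exactly one extension $\sigma_T\in\Sigma(I\cup T)$. If $b_j\in T$, then the restriction of $\sigma_T$ to $I\cup\{b_j\}$ has exactly one extension to $I\cup T$ on which $\pi$ is nonzero. This restriction therefore lies in $\Sigma(I\cup\{b_j\})$, and equals $\sigma_{\{b_j\}}$.

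Consequently, all the $\sigma_T$ are restrictions of one total assignment. By property 1, this assignment satisfies every clause and agrees with $a$. This contradiction proves the width bound.

Now consider $t$ split sets. For each one with a nonzero linear part, mark the least $j$ such that this linear part is nonzero on $\mathcal F_j$. Among the $t+1$ numbers $e=6t,12t,\dots,d$, choose one for which $(e-6t,e]$ contains no mark. Each linear part then either vanishes on $\mathcal F_e$ or has width at least $t+1$ on $Q_e(a)$.

In the first case, the split set misses $\mathcal F_e$. In the second, its width on the symmetric polytope $(1-\rho)Q_e(a)+\rho\cdot\frac12$ is at least $(t+1)^2/(t+2)>t$. By Ball's theorem, this polytope is not covered. The lemma follows since $Q_e(a)\subseteq Q_d(a)$. ∎

We can now prove the main theorem.

**Theorem 2.9.** *Fix $t\ge1$. For mixed-integer sets with rational data and a bounded relaxation, each of the following problems is $\Pi_2^p$-complete:*

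*(i) deciding whether a given rational inequality has finite $t$-branch split rank;*

*(ii) deciding whether the hull has finite $t$-branch split rank.*

*Moreover, for sets with one continuous variable $y$, polynomially bounded integer data, and $y\le0$ valid, it is $\Pi_2^p$-hard to distinguish the case that the hull has finite split rank from the case that $y\le0$ has infinite $t$-branch split rank.*

*Proof.* **Membership.** By Theorem 2.5, $g\le0$ has finite rank exactly when it is valid and, for every critical set $W$ of at most $(n+1)^{c(t)}$ points, some $t$ split sets cover $\operatorname{ri}(W)$.

Validity is a coNP condition. The points of $W$ have polynomial size, and linear programming tests whether $W$ is a critical subset of $Z(g)$. Apply Lemma 2.6 to
$$\Big\{(x,\lambda):x=\sum_{z\in W}\lambda_zz,\ \ \lambda>0,\ \ \sum_{z\in W}\lambda_z=1\Big\}.$$
It shows that a cover, if one exists, can be chosen of polynomial size. A proposed cover is checked by one linear program per atom. Thus (i) is in $\Pi_2^p$.

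For (ii), recall that $\operatorname{conv}(P)$ is described by inequalities of polynomial size. Quantify universally over all $g$ of this size and all small $W$. If $W$ is a critical subset of $Z(g)$, require either a point of $P$ with $g>0$ or a cover of $\operatorname{ri}(W)$. This is again a $\Pi_2^p$ condition.

**The construction.** Given a formula, list the functions occurring in the sets $J_d(a)$ as $v_1,\dots,v_s$. Attach to each a *switch* $\alpha_i(a)$ as follows.

- Each $\{0,1\}$-valued function of at most $d$ variables is listed once, with switch $1$.
- If $\sigma$ falsifies a clause, its two functions are listed with switch $1$.
- For each $j\le k$ such that $\sigma$ assigns $b_j$, its two functions are listed with switch $a_j$ if $\sigma$ sets $b_j=0$, and with switch $1-a_j$ otherwise.

Here $\sigma$ ranges over assignments to at most $d$ variables, and repetitions are allowed. For binary $a$, call $i$ *active* if $\alpha_i(a)=1$. The active functions form $J_d(a)$, and their average is $\frac12$.

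Each $v_i$ is an integer affine combination of $0$ and the monomials, all of which are always active. Writing this as an affine dependence gives $u^i\in\mathbb Z^s$ with
$$\sum_ju^i_j=0,\qquad\sum_ju^i_jv_j=0.$$
The entries of $u^i$ are bounded in absolute value by an integer $C$ that depends only on $t$. Put $q=t(t+2)Cs^2+1$.

The set $P$ has integer variables $a\in\mathbb Z^k$, $h\in\mathbb Z^{t+1}$, $\xi\in\mathbb Z^N$ and $\mu\in\mathbb Z^s$, one continuous variable $y$, and the constraints
$$\begin{aligned}
&0\le a\le\mathbf 1,\qquad \sum_i\mu_i=q,\qquad \sum_i\mu_iv_i=q\,\xi,\\
&0\le\mu_i\le q\,\alpha_i(a),\qquad y\le\mu_i+1-\alpha_i(a)\qquad(1\le i\le s),\\
&0\le y\le h_j\quad(1\le j\le t+1),\qquad y\le t+1-\sum_jh_j.
\end{aligned}\tag{4}$$
The relaxation is bounded, and its dimensions and coefficients are polynomial in the size of the formula. If $y>0$, then $h$ is interior to $X^{t+1}_{t+1}$ and is not integral. Hence $y\le0$ is valid for $P$.

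**Suppose that every $a$ is extendable.** Let $W$ be critical for $y\le0$. If some $a_j$ is nonconstant on $W$, then the split set $0<a_j<1$ covers $\operatorname{ri}(W)$.

Otherwise $a$ is constant on $W$. Let $b$ be a satisfying assignment that extends it, and let $f=\xi(b)$ be the value of the polynomial $\xi$ at $b$. This is an integral function. Every active $v_i$ has $v_i(b)\in\{0,1\}$, so $f\in\{0,1\}$ on $W$.

At a point of $P^{LP}$ with this $a$ and with $y>0$, all active $\mu_i$ are positive. These include the multipliers of the functions $0$ and $1$, so $0<f<1$ at that point. As $W$ is critical, $f$ must be nonconstant on $W$. Thus $S(f)$ covers $\operatorname{ri}(W)$.

By Lemma 2.3, $y\le0$ is derivable with ordinary splits. What remains is a pure integer polytope in the hyperplane $y=0$. It has finite Chvátal rank [16], so the hull has finite split rank.

**Suppose that some $a$ is not extendable.** Let $W$ consist of the points with this $a$, with $h$ a vertex of $X^{t+1}_{t+1}$, and with $(\xi,\mu)=(v_i,qe_i)$ for an active $i$. These points are feasible with $y=0$. Their barycenter satisfies (4) with a small $y>0$, so $W$ is critical.

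The set $\operatorname{ri}(W)$ consists of the points of $\operatorname{aff}(W)$ with $h$ interior to the simplex and all active $\mu_i$ positive. Let $K$ be the space of affine dependences among the active $v_i$. Its elements are the directions in which $\mu$ can move within $\operatorname{aff}(W)$ while $h$ and $\xi$ stay fixed. Since $0$ and the monomials are affinely independent, the vectors $u^i$ with $i$ active span $K$.

Take any $t$ integral functions. We divide them into three classes and construct an uncovered point of $\operatorname{ri}(W)$ in three steps.

*Step 1: functions that are constant along $K$ and do not involve $h$.* On $\operatorname{aff}(W)$, these are affine functions of $\xi$ alone. They take integer values at $0$ and at the monomials, so they are integral functions of $\xi$. By Lemma 2.8, their split sets miss some $\xi^*\in(1-\rho)Q_d(a)+\rho\cdot\frac12$. As the active functions average to $\frac12$, we can represent $\xi^*$ by multipliers $\mu^0$ with
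$$\mu^0_i\ge q\rho/s>tCs\quad\text{for every active } i.$$

*Step 2: functions that are constant along $K$ and involve $h$.* With $\xi^*$ and $\mu^0$ fixed, their split sets lie in slabs of the kind considered in Lemma 2.7. Choose $h^*$ in the interior of $X^{t+1}_{t+1}$ and outside these slabs.

*Step 3: functions that are nonconstant along $K$.* Fix $\xi^*$ and $h^*$, and let $\mu$ range over the symmetric polytope
$$\mu^0+\sum_{i\text{ active}}[-t,t]\,u^i.$$
All active coordinates stay positive, and the functions in the first two classes keep their values. Each function in the third class changes by a nonzero integer along some active $u^i$, so its width here is at least $2t$. Ball's theorem gives a point outside their split sets.

Thus $W$ is a $t$-obstruction. By Lemma 2.2, $y\le0$ has infinite $t$-branch split rank, and so does the hull. This proves the last assertion of the theorem, which implies the hardness of (i) and (ii). ∎

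The same construction answers a question about single cuts discussed in Section 1.3 of [9].

**Corollary 2.10.** *For every fixed $t$, deciding whether a rational inequality is a $t$-branch split cut for a set with a bounded rational relaxation is NP-complete.*

*Proof.* For membership, apply Lemma 2.6 to $P^{LP}\cap\{g>0\}$. For hardness, take $k=0$ in (4). If $b$ satisfies the formula, then all points with $y>0$ lie in the split set $0<\xi(b)<1$. If the formula is unsatisfiable, then $y\le0$ has infinite rank. ∎

### 2.4 A fixed number of integer variables

We use Lenstra's theorem [13] that mixed-integer programs with a fixed number of integer variables can be solved in polynomial time.

**Theorem 2.11.** *Fix $n$ and $t$. Given a set $P$ with a bounded rational relaxation, $n$ integer variables and any number of continuous variables, one can decide in polynomial time whether a given rational inequality has finite $t$-branch split rank.*

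*Proof.* First check that $g\le0$ is valid. We then follow the induction in Lemma 2.3. Each call receives a set $Z'=Z(g)\cap H$, where $H$ is a rational affine subspace. Initially $H=\mathbb R^n$.

Lenstra's algorithm optimizes linear functions over $Z'$, so we can find an affine basis $W_0\subseteq Z'$ or show that $Z'$ is empty. If $Z'$ is empty or not critical, the call ends successfully. Otherwise we must decide whether $t$ split sets cover $\operatorname{ri}(Z')$.

By Carathéodory's theorem, $\operatorname{ri}(Z')$ is the union of the sets $\operatorname{ri}(W_0\cup\{z_1,\dots,z_{n+1}\})$ over all $z_1,\dots,z_{n+1}\in Z'$. Call a combination of such a tuple with weights in $\Lambda(|W_0|+n+1,t)$ a *test point*. By Lemma 2.1, covering $\operatorname{ri}(Z')$ is equivalent to covering all test points. They lie in $\frac1M\mathbb Z^n$ for a constant $M$.

Starting with an empty list $T$ of test points, repeat the following two steps.

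1. Find $t$ split sets that cover $T$. To do so, try all ways of assigning to each $p\in T$ an index $i$ and a value $f_i(p)\in\{1/M,\dots,(M-1)/M\}$, and solve the resulting linear Diophantine systems. If there is no cover, then $Z'$ is a $t$-obstruction, and we report infinite rank.
2. Search for a test point that these split sets miss. For each weight vector and each atom, this is a mixed-integer program in $n(n+1)$ integer variables. If a point is found, add it to $T$. Otherwise we have a cover of $\operatorname{ri}(Z')$.

As in (1), the split sets cover $p$ exactly when $\prod_{i=1}^t\prod_{r=1}^{M-1}(Mf_i(p)-r)$ vanishes. This is a polynomial of constant degree in the $t(n+1)$ coefficients of the $f_i$. At the current coefficients, the polynomials of the earlier points vanish and that of the new point does not. The polynomials of the points in $T$ are therefore linearly independent. Hence $|T|$ is bounded by a constant, and the loop takes polynomial time.

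Once a cover is found, compute a tilt (3) for each atom. This means finding $u\ge0$ with $\varphi\ge0$ on $Z'$ and $\sum_{z\in W_0}\varphi(z)=1$. Each constraint has polynomial size, and Lenstra's algorithm separates them, so the ellipsoid method applies. Then make a recursive call on each set $Z'\cap\{\varphi=0\}$.

The dimension drops in every call. The number of calls is thus bounded in terms of $n$ and $t$, and all data keep polynomial size. If no call reports an obstruction, then the computed covers and tilts are exactly what the proof of Lemma 2.3 requires, by (2). In that case $g\le0$ is derivable. ∎

## 3 Concluding comments

The examples in [7], [9] and [14] have infinite rank because of an easily recognized simplex. Theorem 2.9 shows that no family of efficiently recognizable configurations of polynomial size accounts for all cases of infinite split rank, unless the polynomial hierarchy collapses. Small obstructions always exist, but recognizing them is itself hard. Under the same assumption, the least $t$ that gives finite rank cannot be approximated within any constant factor in polynomial time, even with an oracle for mixed-integer programming.

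For fixed $n$, this least $t$ can be computed in polynomial time for any given valid inequality. If $W$ is critical, then every point of $\operatorname{ri}(W)$ is the $x$-part of a violating point of $P^{LP}$, so $\operatorname{ri}(W)$ contains no integer point. By [8], a bounded convex set without integer points is covered by a number of split sets that depends only on $n$. Theorem 2.11 therefore needs to be applied for only constantly many values of $t$.

Our proofs assume that the relaxation is bounded, and we have not treated unbounded relaxations. For $t>1$, the exponent $c(t)$ comes from Hilbert's basis theorem, and we give no estimate for it. It would be interesting to determine its growth.
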